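\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\freq}{freq}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\pacc}{p_{\mathrm{acc}}}
\newcommand{\eEA}{\varepsilon_{\mathrm{EA}}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
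\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Exact strong converse exponent for entropy accumulation]{Exact Strong Converse Exponent for Entropy Accumulation with Strongly Universal Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the strong converse exponent, in trace distance, of strongly $2$-universal hashing applied to the output of a sequential device. The device has an arbitrary quantum memory and releases quantum side information in every round. Its finite-dimensional output in each round lies in a given compact convex set of classical-quantum states, and the protocol accepts when its test statistics fall in a closed convex set with non-empty interior. The exponent is the slowest rate, over all such devices, at which the acceptance probability times one minus the trace distance decays. We express it as an optimization over holomorphic functions whose values are operators on a single round. The converse holds at every blocklength with prefactor $8$ and needs no Markov condition.

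We also prove a de Finetti reduction: after a random permutation, the output of any such device is dominated, up to a polynomial factor, by a mixture of i.i.d.~states from the same convex set. Such mixtures therefore attain the exponent. Memoryless devices need not attain it, even for one bit and one qubit per round. As applications, we obtain the optimal upper accumulation rate of the Petz--R\'enyi conditional entropy of order below one, and the Chernoff exponent for testing two compact convex sets of states against adversaries with quantum memory.
\end{abstract}
\maketitle

\section{Introduction}

\emph{Entropy accumulation} \cite{DFR20} bounds the entropy produced by a device that runs for $n$ rounds and carries a quantum memory between them. Combined with privacy amplification, it is a standard route to security proofs in quantum cryptography \cite{Dup23,MFSR24}. Shen, Gao, and Cheng \cite{SGC22} studied the converse question. They showed that hashing at too high a rate drives the trace distance from an ideal key to one exponentially fast. For independent and identically distributed (i.i.d.) sources, their exponent is now known to be exact \cite{RC26,CGLQ26}. For entropy accumulation, they gave a quadratic lower bound on the exponent at rates near the threshold. The purpose of this paper is to find the exact exponent for entropy accumulation at all rates.

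In each round, the device outputs a raw symbol $A$ and a test symbol $T$, from finite sets $\cA$ and $\cT$, and a finite-dimensional quantum system $B$ that goes to Eve. Let $\cK$ be a non-empty compact convex set of states
\[
\nu_{TAB}=\sum_{t\in\cT}|t\rangle\langle t|\otimes\nu_t ,
\]
where each $\nu_t$ is an operator on $AB$ that is classical on $A$. We assume throughout that every $t\in\cT$ has positive probability under some $\nu\in\cK$.

\begin{defn*}[Devices]
An $n$-round \emph{$\cK$-device} consists of a state on $M_0E$ and channels $\mathcal M_i:M_{i-1}\to T_iA_iB_iM_i$, $i=1,\dots,n$, with classical outputs $T_i$ and $A_i$, such that $\Tr_{M_i}\mathcal M_i(\omega)\in\cK$ for every state $\omega$ on $M_{i-1}$. The memories $M_i$ and Eve's initial system $E$ have arbitrary finite dimensions.
\end{defn*}

This is the model of \cite{DFR20} without its Markov conditions. Those conditions hold automatically when all states in $\cK$ have the same marginal on $B$.

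Alice accepts if the empirical distribution $\freq(T^n)$ lies in a non-empty closed convex set $\Omega$ of distributions on $\cT$. Let $\pacc$ be the probability of acceptance. She then applies a random \emph{strongly $2$-universal} function $h:\cA^n\to\cZ$, that is, one whose values are uniform and pairwise independent. The key has size $|\cZ|=\lceil\e^{nR}\rceil$ with $R\ge0$. As in \cite{Dup23,SGC22}, the error is
\[
\eEA:=\frac12\,\mathbb E_h\Big\|\rho_{h(A^n)B^nE\mid\Omega}-\frac{\id_Z}{|\cZ|}\otimes\rho_{B^nE\mid\Omega}\Big\|_1 .
\]
A strong converse says that no device can both pass the test and yield a key with error bounded away from one. The quantity bounded in \cite[Section 5]{SGC22} is $\pacc(1-\eEA)$, so we study
\[
\sS_n(R):=\sup_{n\text{-round }\cK\text{-devices}}\pacc\,(1-\eEA).
\]

Our first main result (Theorem~\ref{theo:main}) identifies its exponent. For an operator $P\ge0$ on $AB$, put
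\begin{equation}\label{eq:Lambda}
\Lambda_\Omega(P):=\max_{\nu\in\cK,\ q\in\Omega}\ \sum_{t\in\cT}q(t)\log\frac{\Tr[\nu_tP]}{q(t)} .
\end{equation}
If there is no test, meaning $|\cT|=1$, this is $\log\max_{\nu\in\cK}\Tr[\nu P]$. Let $\Pi$ project onto the span of the supports of all $\nu_{AB}$ with $\nu\in\cK$. Define
\begin{equation}\label{eq:E}
\sE_\Omega(R):=-\inf_{F(0)=\Pi}\ \oint\min\Big\{\Lambda_\Omega\big(F^\dagger F\big),\ \Lambda_\Omega\big(\id_A\otimes\Tr_A[FF^\dagger]\big)-R\Big\}.
\end{equation}
Here $F$ ranges over functions that are holomorphic near the closed unit disc and take values in the operators on \emph{one} copy of $AB$, and $\oint$ is the average over the unit circle. We prove that
\[
\begin{cases}
\ \sS_n(R)\le 8\,\e^{-n\sE_\Omega(R)} & \text{for every } n,\\[2pt]
\ \lim\limits_{n\to\infty}-\frac1n\log\sS_n(R)=\sE_\Omega(R) & \text{if $\Omega$ has non-empty interior.}
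\end{cases}
\]
The interior is taken in the affine hull of the probability simplex, so the case without a test is included. Formula \eqref{eq:E} contains no limit over the blocklength, although it is an infinite-dimensional optimization.

Our second main result (Theorem~\ref{theo:definetti}) is a de Finetti reduction for sequential devices. Let $\bar\rho$ be the output of a $\cK$-device on $T^nA^nB^n$, averaged over permutations of the rounds, and let $d=|\cT||\cA|\dim B$. Then
\[
\bar\rho\le(n+1)^{2d^2}\int_{\cK}\nu^{\otimes n}\,\mathrm d\mu(\nu)
\]
for a probability measure $\mu$ on $\cK$ itself. Hence $\sS_n(R)$ is attained, up to a polynomial factor, by a device that secretly draws $\nu\in\cK$ once and then repeats it.

These theorems have several consequences. When $\Omega$ has non-empty interior, the exponent is positive exactly above the largest value of $H(A|B)$ compatible with the test (Proposition~\ref{prop:threshold}). If $B$ is also classical, it is a finite-dimensional minimum (Proposition~\ref{prop:classical}). Without a test, we find the best constant $h_\alpha$ in the bound $H^\downarrow_\alpha(A^n|B^nE)\le nh_\alpha$ for the Petz--R\'enyi entropy of order $\alpha\in(0,1)$ (Corollary~\ref{coro:petz}). Under the Markov conditions, one might expect both $h_\alpha$ and the exponent to be given by the best i.i.d.~source in $\cK$. Both guesses fail for qubit side information (Proposition~\ref{prop:example}). Finally, the method gives a formula of the type \eqref{eq:E} for testing two compact convex sets of finite-dimensional states (Theorem~\ref{theo:testing}).

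After a comparison with earlier work, Section~\ref{sec:notation} introduces notation and two one-shot lemmas. Section~\ref{sec:main} proves the formula for the exponent, and Section~\ref{sec:definetti} proves the de Finetti reduction. Sections~\ref{sec:evaluation} and~\ref{sec:testing} contain the applications. Section~\ref{sec:conclusion} lists open questions, and Appendix~\ref{sec:proofs} collects auxiliary proofs.

\subsection{Comparison with the existing results}
For classical side information in each round, and under the Markov conditions of \cite{DFR20}, the bound of \cite[Section 5]{SGC22} reads
\[
\pacc(1-\eEA)\le4\,\e^{-\frac n2\left(\frac{R-f}{V}\right)^2},\qquad 0<R-f<V,
\]
where $f$ is the value of a max-tradeoff function and $V$ is a constant. Our bound covers all rates and quantum side information, and its exponent cannot be improved within the class of $\cK$-devices when $\Omega$ has non-empty interior. Like that bound, it concerns the max-tradeoff side of entropy accumulation.

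Regula and Cheng \cite{RC26} and Cheng, Gao, Li, and Qiu \cite{CGLQ26} showed that one minus the hashing error equals a binary testing error up to constant factors. This settles the i.i.d.~case, and it is our starting point (Lemma~\ref{lemm:hash}). The testing error is governed by Petz--R\'enyi quantities, whereas the chain rules of \cite{DFR20,MFSR24} concern sandwiched ones. Our task is to control this error for devices with memory.

In classical hypothesis testing between convex sets, adaptive adversaries gain nothing in the Stein and Chernoff exponents \cite{BHLP20}. Fang, Fawzi, and Fawzi \cite{FFF25} proved a quantum counterpart for the Stein exponent, with a regularized formula. Regularized formulas for composite quantum error exponents appear in \cite{FH25}. Optimizing the usual divergences over single copies is known to give the wrong answer in general \cite{BBH21,MSW22,RGT25}, and Proposition~\ref{prop:example} is an instance of this phenomenon. De Finetti reductions are known without constraints \cite{CKR09}, with a fixed marginal \cite{FR15}, with fidelity weights in place of an exact constraint \cite{LW17}, and for classical outputs of quantum devices \cite{JT21}. We are not aware of an earlier one that preserves an arbitrary convex constraint on quantum outputs.

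Several tools come from complex analysis. We use Poletsky's theorem on analytic discs \cite{Pol91}. The principle that submultiplicative norms on polynomials behave asymptotically like supremum norms is studied in depth by Finski \cite{Fin22}; see also \cite{DGR22}. We need only the form that follows from Gelfand's spectral radius formula. Identity \eqref{eq:reproducing} is a Gaussian version of the Cauchy--Fantappi\`e--Leray formula \cite{Ran86}.

\section{Notation and Information Quantities}\label{sec:notation}

Hilbert spaces are finite-dimensional and logarithms are natural. We write $\cB(\cH)$ for the operators on $\cH$ and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The permutation-invariant operators on $\cH^{\otimes n}$ are spanned by the powers $F^{\otimes n}$. More generally, for a subspace $V\subseteq\cB(\cH)$, those in $V^{\otimes n}$ are spanned by the powers of elements of $V$. A bar denotes the average over permutations. For a state $\rho_{AB}$ and $\alpha\in(0,1)$, the Petz--R\'enyi conditional entropy is
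\[
H^\downarrow_\alpha(A|B)_\rho:=\frac1{1-\alpha}\log\Tr\big[\rho_{AB}^\alpha(\id_A\otimes\rho_B)^{1-\alpha}\big].
\]

Let $\rho=\sum_ir_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_js_j|v_j\rangle\langle v_j|$ be positive semi-definite. Their testing error is
\[
\Tr[\rho\wedge\sigma]:=\min_{0\le\Theta\le\id}\big\{\Tr[\rho(\id-\Theta)]+\Tr[\sigma\Theta]\big\}=\tfrac12\big(\Tr\rho+\Tr\sigma-\|\rho-\sigma\|_1\big).
\]
For any operator $\Phi$, we also use the quadratic form (see \cite{PW75})
\begin{equation}\label{eq:Q}
Q_\Phi(\rho\|\sigma):=\min_{X+Y=\Phi}\big\{\Tr[\rho X^\dagger X]+\Tr[\sigma YY^\dagger]\big\}
=\sum_{i,j}\frac{r_is_j}{r_i+s_j}\,|\langle v_j|\Phi|u_i\rangle|^2 ,
\end{equation}
with $0/0:=0$. The equality follows by minimizing each matrix entry separately. Put $Q:=Q_\id$. By the first expression, $Q$ is monotone, jointly concave, and homogeneous in $(\rho,\sigma)$. By the second,
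\[
Q(\rho\otimes\rho'\|\sigma\otimes\sigma')\ge Q(\rho\|\sigma)\,Q(\rho'\|\sigma'),\qquad Q(\rho\|\sigma)\le\Tr[\rho^{1-s}\sigma^s]\quad(0\le s\le1).
\]
The classical Chernoff theorem applied to the second expression, as in \cite{NS09,ANSV08}, gives
\begin{equation}\label{eq:chernoff}
\lim_{k\to\infty}\frac1k\log Q(\rho^{\otimes k}\|\sigma^{\otimes k})=\min_{0\le s\le1}\log\Tr[\rho^{1-s}\sigma^s],
\end{equation}
where zeroth powers are support projections.

\begin{lemm}[Testing error]\label{lemm:Q}
For all $\rho,\sigma\ge0$, we have $Q(\rho\|\sigma)\le\Tr[\rho\wedge\sigma]\le2Q(\rho\|\sigma)$.
\end{lemm}

\begin{lemm}[Hashing error]\label{lemm:hash}
Let $\rho=\sum_x|x\rangle\langle x|\otimes\rho_x\ge0$, $\rho_B=\sum_x\rho_x$, and $\sigma=\id\otimes\rho_B/|\cZ|$. For a strongly $2$-universal $h$ with values in $\cZ$, put $\rho^h_z=\sum_{x:h(x)=z}\rho_x$. Then
\[
\frac13\,Q(\rho\|\sigma)\le\mathbb E_h\sum_{z\in\cZ}\Tr\Big[\rho^h_z\wedge\frac{\rho_B}{|\cZ|}\Big]\le8\,Q(\rho\|\sigma).
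\]
\end{lemm}

We claim no novelty for these two lemmas. The lower bound of Lemma~\ref{lemm:Q} is essentially that of \cite{NS09}; see \cite{Lim26} for recent constant-factor estimates of testing errors. Lemma~\ref{lemm:hash} restates results of \cite{SGC22,RC26,CGLQ26}. Short proofs are included in Appendix~\ref{sec:proofs}.

For a state $\rho$ on $T^nA^nB^n$ and a weight $w:\cT^n\to[0,1]$, define the operator
\[
\rho^w:=\sum_{t^n}w(t^n)\,\langle t^n|\rho|t^n\rangle\quad\text{on }A^nB^n .
\]
We write $\rho^\Omega$ when $w$ is the indicator of $\freq(t^n)\in\Omega$. For $\omega\ge0$ on $A^nB^n$, set
\[
Q^R(\omega):=Q\big(\omega\,\big\|\,\e^{-nR}\,\id_{A^n}\otimes\Tr_{A^n}\omega\big).
\]
This functional is monotone, concave, homogeneous, supermultiplicative, and invariant under permutations. Discarding $E$ cannot increase $\eEA$, and $\e^{nR}\le|\cZ|\le2\e^{nR}$. Lemma~\ref{lemm:hash} therefore gives, for a device with output $\rho$,
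\begin{equation}\label{eq:oneshot}
\pacc(1-\eEA)\le8\,Q^R(\rho^\Omega),\qquad\text{and}\qquad\pacc(1-\eEA)\ge\tfrac16\,Q^R(\rho^\Omega)\ \text{ if $E$ is trivial.}
\end{equation}
We denote by $\Omega_\eta$ the set of distributions at $\ell_1$-distance at most $\eta$ from $\Omega$.

A \emph{disc} in a finite-dimensional complex vector space is a map into that space which is holomorphic near the closed unit disc. Let $\Lambda_0,\Lambda_1$ be upper semicontinuous functions from the positive semi-definite operators on $\cH$ to $[-\infty,\infty)$. For $G\in\cB(\cH)$, put
\[
\fD(G;\Lambda_0,\Lambda_1):=\inf_{F(0)=G}\ \oint\min\big\{\Lambda_0(F^\dagger F),\,\Lambda_1(FF^\dagger)\big\},
\]
where the infimum is over discs in $\cB(\cH)$. The function $\Lambda_\Omega$ is upper semicontinuous, since relative entropy is lower semicontinuous and $\cK\times\Omega$ is compact. In this notation,
\begin{equation}\label{eq:ED}
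\sE_\Omega(R)=-\fD(\Pi;\Lambda_0,\Lambda_1)\quad\text{for}\quad\Lambda_0(P)=\Lambda_\Omega(P),\quad\Lambda_1(P)=\Lambda_\Omega(\id_A\otimes\Tr_AP)-R .
\end{equation}

We use three classical theorems. Here $V$ is a finite-dimensional complex vector space.
\begin{enumerate}
\item[(F1)] In a commutative unital Banach algebra, every character $\chi$ satisfies $|\chi(p)|\le\|p\|$, and $\lim_k\|p^k\|^{1/k}=\max_\chi|\chi(p)|$ \cite[Chapters 10 and 11]{Rud91}.
\item[(F2)] If $\varphi:V\to[-\infty,\infty)$ is upper semicontinuous, then $U(G):=\inf_{F(0)=G}\oint\varphi(F)$, with the infimum over discs in $V$, is plurisubharmonic or identically $-\infty$ \cite{Pol91,LS98}.
\item[(F3)] If $S\subset V$ is compact and $|p(G)|\le\max_S|p|$ for all holomorphic polynomials $p$, then $U(G)\le\max_SU$ for every plurisubharmonic $U$ on $V$ \cite[Theorem 4.3.4]{Hor90}.
\end{enumerate}

\section{Strong Converse Exponent for Entropy Accumulation}\label{sec:main}

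\begin{theo}[Exact strong converse exponent]\label{theo:main}
Let $\cK$ be as in the introduction, let $\Omega$ be non-empty, closed, and convex, and let $R\ge0$. For each $n$, fix a strongly $2$-universal hash function with $|\cZ|=\lceil\e^{nR}\rceil$.
\begin{enumerate}
\item[(i)] For every $n$, every $n$-round $\cK$-device satisfies $\pacc(1-\eEA)\le8\,\e^{-n\sE_\Omega(R)}$.
\item[(ii)] If $\Omega$ has non-empty interior, then $\lim_{n\to\infty}-\frac1n\log\sS_n(R)=\sE_\Omega(R)$.
\end{enumerate}
\end{theo}

\begin{remark}[Acceptance sets without interior]\label{rem:thin}
As $\eta\downarrow0$, compactness and upper semicontinuity give $\Lambda_{\Omega_\eta}\downarrow\Lambda_\Omega$ pointwise. By monotone convergence and an exchange of two infima,
\begin{equation}\label{eq:eta}
\sE_{\Omega_\eta}(R)\uparrow\sE_\Omega(R).
\end{equation}
Each $\Omega_\eta$ has non-empty interior. Thus for any closed convex $\Omega$, such as a single frequency, $\sE_\Omega(R)$ is the exact exponent in the limit of vanishing tolerance.
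\end{remark}

\begin{remark}[The i.i.d.~case]
Suppose that there is no test and $\cK=\{\nu\}$ with $\nu>0$. Put $\sigma=\e^{-R}\id_A\otimes\nu_B$ and fix $s\in(0,1)$. On the strip $0\le\operatorname{Re}z\le1$, consider $F(z)=\sigma^{(s-z)/2}\nu^{(z-s)/2}$, so that $F(s)=\id$. Both $\Tr[\nu F^\dagger F]$ on the left edge and $\Tr[\sigma FF^\dagger]$ on the right edge equal $\Tr[\nu^{1-s}\sigma^s]$. Mapping the unit disc conformally onto the strip, and approximating by dilations, gives $\sE_\Omega(R)\ge s(R-H^\downarrow_{1-s}(A|B)_\nu)$. This recovers the exponent of \cite{SGC22}.
\end{remark}

The proof has three ingredients. The first is the only place where the sequential structure of the device enters the converse.

\begin{lemm}[Expectations of tensor powers]\label{lemm:accumulate}
Let $\rho$ be the output of an $n$-round $\cK$-device. For all $W\ge0$ on $TAB$ and $P\ge0$ on $AB$,
\[
\Tr[\rho\,W^{\otimes n}]\le\Big(\max_{\nu\in\cK}\Tr[\nu W]\Big)^n,\qquad\Tr[\rho^\Omega P^{\otimes n}]\le\e^{n\Lambda_\Omega(P)} .
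\]
\end{lemm}

\begin{proof}
Let $c=\max_{\nu\in\cK}\Tr[\nu W]$. The definition of a device gives $\mathcal M_i^\dagger(W\otimes\id_{M_i})\le c\,\id_{M_{i-1}}$. Applying this for $i=n,\dots,1$ proves the first bound.

Let $P>0$ and $f:\cT\to\mathbb R$. On acceptance, $\sum_if(t_i)\ge n\min_{q\in\Omega}q\cdot f$. The first bound with $W=\sum_t\e^{f(t)}|t\rangle\langle t|\otimes P$ therefore yields
\[
\frac1n\log\Tr[\rho^\Omega P^{\otimes n}]\le\max_{\nu\in\cK,\,q\in\Omega}\Big\{\log\sum_t\e^{f(t)}\Tr[\nu_tP]-q\cdot f\Big\}.
\]
The expression in braces is continuous, convex in $f$, and concave in $(\nu,q)$. By Sion's minimax theorem, the infimum over $f$ can be taken inside the maximum. There it equals $\sum_tq(t)\log(\Tr[\nu_tP]/q(t))$. For singular $P$, apply the result to $P+\delta\id$ and use upper semicontinuity as $\delta\downarrow0$.
\end{proof}

The second ingredient turns bounds on tensor powers into a bound on the testing error.

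\begin{lemm}[Disc bound]\label{lemm:disc}
Let $\Pi_0,\Pi_1$ be projections on $\cH$. For $j=0,1$, let $\rho_j\ge0$ be supported in $\Pi_j^{\otimes n}$, and suppose that $\Tr[\rho_jP^{\otimes n}]\le\e^{n\Lambda_j(P)}$ for all $P\ge0$, with $\Lambda_j$ upper semicontinuous. Then
\[
Q(\rho_0\|\rho_1)\le\e^{n\fD(\Pi_1\Pi_0;\Lambda_0,\Lambda_1)} .
\]
\end{lemm}

\begin{proof}
Let $F$ be a disc with $F(0)=\Pi_1\Pi_0$, and put $v(\zeta)=\log Q_{F(\zeta)^{\otimes n}}(\rho_0\|\rho_1)$. By \eqref{eq:Q}, $v$ is the logarithm of a sum of squared moduli of holomorphic functions. It is therefore subharmonic or identically $-\infty$, and $v(0)\le\oint v$. The same formula and the support assumption give $v(0)=\log Q(\rho_0\|\rho_1)$. Choosing $Y=0$ or $X=0$ in \eqref{eq:Q} gives $v\le n\min\{\Lambda_0(F^\dagger F),\Lambda_1(FF^\dagger)\}$.
\end{proof}

The third ingredient shows that the disc bound is tight for families of operators that are closed under tensor products.

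\begin{defn*}[Tensor families]
A \emph{tensor family with support $\Pi$} is a sequence $\cP=(\cP_n)_{n\ge1}$ of non-empty compact convex sets of positive semi-definite operators on $\cH^{\otimes n}$ such that:
\begin{enumerate}
\item[(a)] $\cP_n$ is closed under permutations of the tensor factors;
\item[(b)] for $\rho\in\cP_n$ and $\rho'\in\cP_m$, there is $\rho''\in\cP_{n+m}$ with $\rho\otimes\rho'\le\rho''$;
\item[(c)] every element of $\cP_n$ is supported in $\Pi^{\otimes n}$, and some element of $\cP_1$ has support exactly $\Pi$.
\end{enumerate}
We put $\Lambda_\cP(P):=\sup_n\frac1n\log\max_{\rho\in\cP_n}\Tr[\rho P^{\otimes n}]$.
\end{defn*}

\begin{prop}[Tightness of the disc bound]\label{prop:tight}
For $j=0,1$, let $\cP^j$ be a tensor family with support $\Pi_j$, and let $\Lambda_j\le\Lambda_{\cP^j}$ be upper semicontinuous with values in $[-\infty,\infty)$. Then
\[
\lim_{n\to\infty}\frac1n\log\max_{\rho_0\in\cP^0_n,\ \rho_1\in\cP^1_n}Q(\rho_0\|\rho_1)\ \ge\ \fD(\Pi_1\Pi_0;\Lambda_0,\Lambda_1).
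\]
\end{prop}

\begin{proof}
Put $V=\Pi_1\cB(\cH)\Pi_0$ and $G=\Pi_1\Pi_0$, and let $a_n$ be the maximum on the left. If $G=0$, both sides are $-\infty$. Otherwise $a_1>0$ by (c), and $a_{n+m}\ge a_na_m$ by (b). By Fekete's lemma, $a_n^{1/n}$ converges to $\gamma:=\sup_na_n^{1/n}$. We may assume $\gamma<\infty$.

Consider the Hilbert seminorms $\|\Phi\|_{0,\rho}=\|\Phi\rho^{1/2}\|_2$ and $\|\Phi\|_{1,\rho}=\|\rho^{1/2}\Phi\|_2$, and the sets
\[
S_j=\big\{F\in V:\ \|F^{\otimes n}\|_{j,\rho}\le1\ \text{ for all }n\ge1,\ \rho\in\cP^j_n\big\}.
\]
They are compact by (c), and they are invariant under multiplication by phases.

\smallskip
\emph{Step 1: a norm on polynomials.} Fix $j$, and let $p$ be a homogeneous polynomial of degree $n\ge1$ on $V$. Define $\|p\|_j$ as the infimum of all $c>0$ for which there are $\rho\in\cP^j_n$ and a linear functional $\ell$ on $\cB(\cH^{\otimes n})$ with
\begin{equation}\label{eq:rep}
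\ell(F^{\otimes n})=p(F)\quad\text{for all }F\in V,\qquad|\ell(\Phi)|\le c\,\|\Phi\|_{j,\rho}\quad\text{for all }\Phi .
\end{equation}
By (b) and (c), some $\rho\in\cP^j_n$ makes $\|\cdot\|_{j,\rho}$ a norm on $V^{\otimes n}$. So $\|p\|_j$ is finite, by polarization and the Hahn--Banach theorem. It is positive for $p\ne0$, because $\cP^j_n$ is bounded.

Suppose that $(c,\rho,\ell)$ and $(c',\rho',\ell')$ satisfy \eqref{eq:rep} for $p$ and $p'$. If the degrees agree, the Cauchy--Schwarz inequality gives
\[
|(\ell+\ell')(\Phi)|\le(c+c')\,\|\Phi\|_{j,\rho''},\qquad\rho''=\frac{c\rho+c'\rho'}{c+c'}\in\cP^j_n .
\]
Thus $\|\cdot\|_j$ is a norm in each degree. For arbitrary degrees, $\ell\otimes\ell'$ represents $pp'$. By the Riesz representation theorem, it is bounded by $cc'\|\cdot\|_{j,\rho\otimes\rho'}$. Property (b) now gives $\|pp'\|_j\le\|p\|_j\|p'\|_j$. Hence the $\ell^1$-direct sum of these normed spaces, with $\mathbb C$ in degree zero, is a commutative unital Banach algebra.

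\smallskip
\emph{Step 2: its characters.} On the linear forms, a character is evaluation at some $F\in V$. By multiplicativity, it is evaluation at $F$ on all polynomials. Fix $\rho\in\cP^j_n$ and put $c=\|F^{\otimes n}\|_{j,\rho}$. Let $\ell$ be the inner product with $F^{\otimes n}$ for this seminorm, and let $p$ be the polynomial that it represents. Then $c^2=p(F)\le\|p\|_j\le c$, so $c\le1$. This shows that $F\in S_j$. By (F1), every homogeneous polynomial satisfies
\begin{equation}\label{eq:radius}
\lim_{k\to\infty}\|p^k\|_j^{1/k}\le\max_{S_j}|p| .
\end{equation}

\smallskip
\emph{Step 3: polynomials bound the testing error from below.} Let $p$ be homogeneous of degree $m\ge1$, and let $n=km$. For $j=0,1$, let $(c_j,\rho_j,\ell_j)$ satisfy \eqref{eq:rep} for $p^k$. Denote by $\Gamma(\Phi)$ the permutation average of $\Pi_1^{\otimes n}\Phi\,\Pi_0^{\otimes n}$. It lies in the span of $\{F^{\otimes n}:F\in V\}$, on which $\ell_0$ and $\ell_1$ agree. Put $\ell=\ell_0\circ\Gamma=\ell_1\circ\Gamma$. Convexity of the squared seminorm and (c) give
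\[
\|\Gamma(\Phi)\|_{j,\rho_j}\le\|\Phi\|_{j,\bar\rho_j},
\]
and $\bar\rho_j\in\cP^j_n$ by (a) and convexity. Whenever $X+Y=\id$, it follows that
\[
|p(G)|^k=|\ell(\id)|\le c_0\|X\|_{0,\bar\rho_0}+c_1\|Y\|_{1,\bar\rho_1}.
\]
Taking the minimizer in \eqref{eq:Q} and using $Q(\bar\rho_0\|\bar\rho_1)\le\gamma^n$, we get
\[
|p(G)|^k\le\big(\|p^k\|_0+\|p^k\|_1\big)\,\gamma^{km/2}.
\]
Take $k$-th roots and apply \eqref{eq:radius}. With $S:=\sqrt\gamma\,(S_0\cup S_1)$, this yields
\begin{equation}\label{eq:hull}
|p(G)|\le\max_S|p| .
\end{equation}

\smallskip
\emph{Step 4: from polynomials to discs.} Let $p$ be any polynomial of degree $m$. Averaging over phases shows that each homogeneous part of $p$ is bounded on $S$ by $\max_S|p|$. Hence $|p(G)|\le(m+1)\max_S|p|$. Applying this to the powers of $p$ extends \eqref{eq:hull} to all polynomials.

Let $\varphi(F)=\min\{\Lambda_0(F^\dagger F),\Lambda_1(FF^\dagger)\}$ on $V$, and let $U$ be as in (F2). Constant discs give $U\le\varphi$. Since $\Lambda_j\le\Lambda_{\cP^j}$, we have $\varphi\le\log\gamma$ on $S$. By (F3),
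\[
\fD(G;\Lambda_0,\Lambda_1)\le U(G)\le\max_SU\le\log\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix $\nu^\circ$ in the relative interior of $\cK$. It dominates a positive multiple of each $\nu\in\cK$. Hence $\nu^\circ_{AB}$ has support $\Pi_0:=\Pi$, and $\nu^\circ_t\ne0$ for all $t$. Let $\Pi_1$ be the support of $\id_A\otimes\nu^\circ_B$. Then $\Pi_1\Pi_0=\Pi$.

\smallskip
(i) The marginal of $\rho$ on each round lies in $\cK$. So $\rho^\Omega$ and $\e^{-nR}\id\otimes\Tr_{A^n}\rho^\Omega$ are supported in $\Pi_0^{\otimes n}$ and $\Pi_1^{\otimes n}$, respectively. Also,
\begin{equation}\label{eq:adjoint}
\Tr\big[(\id_{A^n}\otimes\Tr_{A^n}\omega)P^{\otimes n}\big]=\Tr\big[\omega\,(\id_A\otimes\Tr_AP)^{\otimes n}\big]
\end{equation}
for every $\omega$. By Lemma~\ref{lemm:accumulate}, Lemma~\ref{lemm:disc} applies with the functions in \eqref{eq:ED}. It gives $Q^R(\rho^\Omega)\le\e^{-n\sE_\Omega(R)}$, and \eqref{eq:oneshot} proves the claim.

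\smallskip
(ii) Write $\sE=\sE_\Omega(R)$. By (i), we may assume $\sE<\infty$. Let $\cC_n$ be the convex hull of the products $\nu^1\otimes\dots\otimes\nu^n$ with $\nu^i\in\cK$. Each element of $\cC_n$ is the output of a $\cK$-device with a classical memory and trivial $E$. By \eqref{eq:oneshot}, it suffices to prove that
\begin{equation}\label{eq:goal}
\max_{\rho\in\cC_n}Q^R(\rho^\Omega)\ge\e^{-n\sE-o(n)} .
\end{equation}

\emph{Step 1: a soft test.} For $L>0$, let
\[
w(t^n)=\exp\big(-Ln\dist(\freq(t^n),\Omega)\big),
\]
with the $\ell_1$-distance, and define
\[
\cP^0_n=\{\rho^w:\rho\in\cC_n\},\qquad\cP^1_n=\{\e^{-nR}\,\id\otimes\Tr_{A^n}\omega:\omega\in\cP^0_n\}.
\]
The distance to $\Omega$ is convex, so the weight of a concatenation is at least the product of the weights. The weights are also strictly positive. Therefore $\cP^0$ and $\cP^1$ are tensor families with supports $\Pi_0$ and $\Pi_1$.

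Given $\nu\in\cK$ and $q\in\Omega$, choose types $q_n\to q$ supported in the support of $q$. Keeping only the strings of type $q_n$ shows that
\[
\liminf_{n\to\infty}\frac1n\log\Tr\big[(\nu^{\otimes n})^wP^{\otimes n}\big]\ge\sum_tq(t)\log\frac{\Tr[\nu_tP]}{q(t)} .
\]
Together with \eqref{eq:adjoint}, this gives $\Lambda_j\le\Lambda_{\cP^j}$ for the functions in \eqref{eq:ED}. Proposition~\ref{prop:tight} provides $\rho',\rho''\in\cC_n$ with
\[
Q\big((\rho')^w\,\big\|\,\e^{-nR}\,\id\otimes\Tr_{A^n}(\rho'')^w\big)\ge\e^{-n\sE-o(n)} .
\]
Replacing both states by $\rho=(\rho'+\rho'')/2$ costs at most a factor $2$. Thus $Q^R(\rho^w)\ge\e^{-n\sE-o(n)}$ for every fixed $L$.

\smallskip
\emph{Step 2: a test with tolerance.} Fix $\eta>0$. We have $\rho^w\le\rho^{\Omega_\eta}+\e^{-L\eta n}\rho_{A^nB^n}$. Adding a positive operator to either argument increases the testing error by at most its trace. So Lemma~\ref{lemm:Q} gives
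\[
Q^R(\rho^w)\le2\,Q^R(\rho^{\Omega_\eta})+\e^{-L\eta n}(1+|\cA|^n).
\]
Choosing $L$ with $L\eta>\sE+\log|\cA|$, we obtain
\begin{equation}\label{eq:tolerance}
\max_{\rho\in\cC_n}Q^R(\rho^{\Omega_\eta})\ge\e^{-n\sE-o(n)} .
\end{equation}

\emph{Step 3: removing the tolerance.} Let $\Omega$ contain the $\ell_1$-ball of radius $r$ about $q^\circ$ in the affine hull of the simplex. Fix $\kappa\in(0,1)$, and put $\eta=\kappa r/2$, $m=\lceil\kappa n\rceil$, and $\kappa'=m/n$. For large $n$, choose a string $t^m$ whose frequency $q'$ is within $r/2$ of $q^\circ$. Suppose that the first $n-m$ test symbols have frequency $q+v$, with $q\in\Omega$ and $\|v\|_1\le\eta$. Appending $t^m$ gives the frequency
\[
(1-\kappa')\,q+\kappa'\Big(q'+\frac{1-\kappa'}{\kappa'}\,v\Big).
\]
The vector in parentheses is within $r$ of $q^\circ$, so this frequency lies in $\Omega$. For $\rho\in\cC_{n-m}$, we conclude that
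\[
\big(\rho\otimes(\nu^\circ)^{\otimes m}\big)^\Omega\ge\rho^{\Omega_\eta}\otimes\nu^\circ_{t_1}\otimes\dots\otimes\nu^\circ_{t_m}.
\]
Let $c=\min_tQ^R(\nu^\circ_t)>0$. Supermultiplicativity and \eqref{eq:tolerance} give
\[
\liminf_{n\to\infty}\frac1n\log\max_{\rho\in\cC_n}Q^R(\rho^\Omega)\ge-(1-\kappa)\,\sE+\kappa\log c .
\]
Letting $\kappa\downarrow0$ proves \eqref{eq:goal}.
\end{proof}

\section{De Finetti Reduction for Sequential Devices}\label{sec:definetti}

We now show that the first inequality of Lemma~\ref{lemm:accumulate} implies an operator inequality.

\begin{theo}[De Finetti reduction with a convex constraint]\label{theo:definetti}
Let $\cK$ be any non-empty compact convex set of states on a $d$-dimensional space $\cH$. Let $\rho\ge0$ be a permutation-invariant operator on $\cH^{\otimes n}$ such that
\begin{equation}\label{eq:hyp}
\Tr[\rho P^{\otimes n}]\le\Big(\max_{\nu\in\cK}\Tr[\nu P]\Big)^n\quad\text{for all }P\ge0 .
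\end{equation}
Then there is a finitely supported probability measure $\mu$ on $\cK$ with
\[
\rho\le g^2\int\nu^{\otimes n}\,\mathrm d\mu(\nu),\qquad g=\binom{n+d^2-1}{n}\le(n+1)^{d^2}.
\]
In particular, this holds for the permutation average of the output of any $\cK$-device.
\end{theo}

The conclusion implies \eqref{eq:hyp} up to the factor $g^2$. So the hypothesis is also necessary, up to polynomial factors.

\begin{coro}[Mixtures of i.i.d.~devices suffice]\label{coro:mixture}
Let $\sS^{\mathrm{mix}}_n(R)$ be the supremum of $\pacc(1-\eEA)$ over devices with trivial $E$ and output $\int_\cK\nu^{\otimes n}\,\mathrm d\mu(\nu)$. With $d=|\cT||\cA|\dim B$, we have for every $n$
\[
\sS^{\mathrm{mix}}_n(R)\le\sS_n(R)\le48\,(n+1)^{2d^2}\,\sS^{\mathrm{mix}}_n(R).
\]
This holds for any set $\Omega$ of accepted frequencies, convex or not.
\end{coro}

\begin{proof}
Acceptance is invariant under permutations, so concavity gives $Q^R(\rho^\Omega)\le Q^R(\bar\rho^{\,\Omega})$. Now use Theorem~\ref{theo:definetti}, the monotonicity and homogeneity of $Q^R$, and \eqref{eq:oneshot}.
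\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:definetti}]
\emph{Step 1: a smooth support function.} Let $V=\cB(\cH)$. Fix $\delta>0$ and a probability measure $\lambda$ with support $\cK$. For $G\in V\setminus\{0\}$ and an integer $k$, put
\[
a_\nu(G)=\Tr[(\nu+\delta\id)G^\dagger G],\qquad u(G)=\Big(\int a_\nu(G)^k\,\mathrm d\lambda(\nu)\Big)^{1/k}.
\]
The function $u$ is smooth and satisfies $u(zG)=|z|^2u(G)$ and $u(G)\ge\delta\|G\|_2^2$. As $k\to\infty$, it increases to $\max_\nu a_\nu(G)$, uniformly on the unit sphere by Dini's theorem. We fix $k$ so large that
\begin{equation}\label{eq:u}
u(G)\ge\max_{\nu\in\cK}\Tr[\nu G^\dagger G]\quad\text{for all }G.
\end{equation}
The complex-linear part of the differential of $u$ at $G$ is
\[
\ell_G(F)=\Tr[\theta_GG^\dagger F],\qquad\theta_G=\int\Big(\frac{a_\nu(G)}{u(G)}\Big)^{k-1}(\nu+\delta\id)\,\mathrm d\lambda(\nu)>0 .
\]
Note that $\ell_G(G)=u(G)$. By H\"older's inequality, the weights in $\theta_G$ have total mass at most one. Hence $\theta_G\le\nu_G+\delta\id$, where $\nu_G\in\cK$ is the barycenter of the normalized weights. Since the $L^k(\lambda)$-norm is convex, the chain rule shows that the complex Hessian of $u$ in a direction $F$ is at least $\Tr[\theta_GF^\dagger F]$. In particular, it is positive definite.

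\smallskip
\emph{Step 2: a reproducing formula.} Let $G_1,\dots,G_D$ be linear coordinates on $V$, and put $\ell_i=\partial u/\partial G_i$. Then $u=\sum_i\ell_iG_i$. Writing $\mathrm dG=\mathrm dG_1\wedge\dots\wedge\mathrm dG_D$ and similarly $\mathrm d\ell$, we have
\[
\e^{-u}\,\mathrm dG\wedge\mathrm d\ell=\e^{-u}\det\Big(\frac{\partial^2u}{\partial G_i\,\partial\overline{G_j}}\Big)\,\mathrm dG\wedge\mathrm d\overline G .
\]
The determinant is positive, and it is bounded because it is homogeneous of degree zero. So a constant multiple of this form is a probability measure $m$ on $V$ with all moments finite.

Let $p(G,\ell)$ be a holomorphic polynomial in $2D$ variables. The exterior derivative of
\[
p\;\e^{-\sum_i\ell_iG_i}\Big(\bigwedge_{i\ne j}\mathrm dG_i\Big)\wedge\mathrm d\ell
\]
is $\pm(\partial_jp-\ell_jp)\,\e^{-u}\,\mathrm dG\wedge\mathrm d\ell$, where $\partial_j$ differentiates $p$ in $G_j$ with $\ell$ held fixed. Apply Stokes' theorem between a small and a large sphere. The first boundary term tends to zero because $\ell$ has bounded derivatives. The second tends to zero because $u\ge\delta\|G\|_2^2$. Therefore
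\[
\int\ell_j\,p\;\mathrm dm=\int\partial_jp\;\mathrm dm .
\]
Using this rule $n$ times gives $\int\ell_G(F)^n\,G^{\otimes n}\,\mathrm dm(G)=n!\,F^{\otimes n}$ for every $F\in V$. By linearity, every permutation-invariant operator $\Phi$ satisfies
\begin{equation}\label{eq:reproducing}
\Phi=\frac1{n!}\int\Tr\big[(\theta_GG^\dagger)^{\otimes n}\,\Phi\big]\;G^{\otimes n}\,\mathrm dm(G).
\end{equation}
The space of such operators has dimension $g$. Taking the trace of both sides of \eqref{eq:reproducing}, as linear maps on this space, gives $\int u^n\,\mathrm dm=n!\,g$. So $\mathrm dm'=u^n\,\mathrm dm/(n!\,g)$ is a probability measure.

\smallskip
\emph{Step 3: the operator inequality.} By \eqref{eq:hyp} and \eqref{eq:u}, we have $\|G^{\otimes n}\rho^{1/2}\|_2\le u(G)^{n/2}$. By the Cauchy--Schwarz inequality,
\[
\big|\Tr[(\theta_GG^\dagger)^{\otimes n}\Phi]\big|\le u(G)^{n/2}\,\big(\Tr[\theta_G^{\otimes n}\Phi^\dagger\Phi]\big)^{1/2}.
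\]
Inserting both bounds in \eqref{eq:reproducing} yields
\[
\|\Phi\rho^{1/2}\|_2\le g\int\big(\Tr[\theta_G^{\otimes n}\Phi^\dagger\Phi]\big)^{1/2}\,\mathrm dm'(G).
\]
Put $\omega_\delta=\int(\nu_G+\delta\id)^{\otimes n}\,\mathrm dm'(G)$. Jensen's inequality gives $\Tr[(g^2\omega_\delta-\rho)\Phi^\dagger\Phi]\ge0$ for all permutation-invariant $\Phi$. The projection onto the negative part of $g^2\omega_\delta-\rho$ is such an operator, so $\rho\le g^2\omega_\delta$.

Finally, $\omega_\delta$ is within $O(\delta)$ of the convex hull of $\{\nu^{\otimes n}:\nu\in\cK\}$, which is compact. A limit point as $\delta\downarrow0$ proves the theorem. The statement about devices follows from Lemma~\ref{lemm:accumulate}, because $\Tr[\bar\rho\,W^{\otimes n}]=\Tr[\rho\,W^{\otimes n}]$.
\end{proof}

\section{Application: thresholds, R\'enyi entropies, and the role of memory}\label{sec:evaluation}

We first locate the threshold and evaluate \eqref{eq:E} for classical side information, which is the case considered in \cite[Section 5]{SGC22}. Both proofs are in Appendix~\ref{sec:proofs}.

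\begin{prop}[Threshold]\label{prop:threshold}
Suppose that $\Omega$ has non-empty interior and $R\ge0$. Then $\sE_\Omega(R)>0$ if and only if $R>H(A|B)_\nu$ for every $\nu\in\cK$ with $\nu_T\in\Omega$.
\end{prop}

\begin{prop}[Classical side information]\label{prop:classical}
Suppose that $\Omega$ has non-empty interior, $R\ge0$, and all states in $\cK$ are classical on $B$ in a common basis. Then
\[
\sE_\Omega(R)=\min\ \max\big\{D(p_{TAB}\|\nu_{TAB}),\ D(p'_{TB}\|\nu'_{TB})+R-H(A|B)_p\big\},
\]
where the minimum is over $\nu,\nu'\in\cK$ and distributions $p_{TAB},p'_{TB}$ with $p_B=p'_B$ and $p_T,p'_T\in\Omega$.
\end{prop}

In the rest of this section there is no test, and we write $\sE(R)$ for the exponent.

\begin{coro}[Optimal accumulation of the Petz--R\'enyi entropy]\label{coro:petz}
For $\alpha\in(0,1)$, put
\[
h_\alpha:=\sup_{R\ge0}\Big\{R-\frac{\sE(R)}{1-\alpha}\Big\}.
\]
Every $n$-round $\cK$-device satisfies $H^\downarrow_\alpha(A^n|B^nE)\le nh_\alpha$. Moreover, the supremum of $\frac1nH^\downarrow_\alpha(A^n|B^nE)$ over these devices converges to $h_\alpha$.
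\end{coro}

\begin{proof}
By data processing, we may discard $E$. Let $s=1-\alpha$, and for a device with output $\rho$ put $\psi(x)=\log\Tr[\rho^{1-x}(\id\otimes\rho_{B^n})^x]$. This function is smooth and convex on $[0,1]$, with $\psi'(0)=H(A^n|B^n)\ge0$. So $R:=\psi'(s)/n$ is non-negative. Running the device $k$ times independently gives a $kn$-round $\cK$-device. Theorem~\ref{theo:main}(i), \eqref{eq:oneshot}, and \eqref{eq:chernoff} then give
\[
n\sE(R)\le\max_{0\le x\le1}\{xnR-\psi(x)\}=snR-\psi(s).
\]
Since $\psi(s)=sH^\downarrow_\alpha(A^n|B^n)$, this proves the upper bound. Conversely, $Q^R(\rho)\le\e^{\psi(s)-snR}$ for every $R\ge0$. By Theorem~\ref{theo:main}(ii), the lower limit of the supremum is at least $R-\sE(R)/s$.
\end{proof}

Suppose that all states in $\cK$ have the same marginal on $B$, so that the Markov conditions hold. If $B$ is classical, we may take $\nu'=\nu$ in Proposition~\ref{prop:classical}, and a single i.i.d.~source attains the exponent. The next example shows that this fails for a qubit.

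Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices, and let $\cK=\{\nu^y:|y|\le1/2\}$, where
\[
\nu^y=\frac14\sum_{a\in\{0,1\}}|a\rangle\langle a|\otimes\Big(\id+\tfrac12\mathsf Z+(-1)^a\big(\tfrac12\mathsf X+y\mathsf Y\big)\Big).
\]
All these states have the marginal $\sigma=\frac12(\id+\frac12\mathsf Z)$ on $B$. Put
\[
\psi(s)=\log\Tr\big[(\nu^0)^{1-s}(\id\otimes\sigma)^s\big],\qquad\sE_{\mathrm{iid}}(R)=\max_{0\le s\le1}\{sR-\psi(s)\},
\]
where $\nu^0$ is the state with $y=0$. The function $\psi$ is strictly convex, being the logarithm of a sum of exponentials with different rates.

\begin{prop}[Memory changes the exponent]\label{prop:example}
For this set $\cK$, every device with a product output satisfies $1-\eEA\le8\,\e^{-n\sE_{\mathrm{iid}}(R)}$. However,
\[
\sE(R)<\sE_{\mathrm{iid}}(R)\quad\text{for }\psi'(0)<R<\psi'(1),\qquad h_\alpha>\max_{\nu\in\cK}H^\downarrow_\alpha(A|B)_\nu\quad\text{for }0<\alpha<1 .
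\]
\end{prop}

\begin{proof}
Fix $s\in(0,1)$, and put $\tau=\id\otimes\sigma^s$ and $f(x)=x^{1-s}$. The function $y\mapsto\Tr[f(\nu^y)\tau]$ is concave, by operator concavity of $f$. It is even, by complex conjugation. So it is largest at $y=0$. The first claim follows from \eqref{eq:oneshot} and $Q(\rho\|\omega)\le\Tr[\rho^{1-s}\omega^s]$.

Now let the device draw a random sign and use it in two rounds. With $\Delta=\frac14\sum_a(-1)^a|a\rangle\langle a|\otimes\mathsf Y$ and $\epsilon=y^2$, its output is
\[
\rho_\epsilon=\tfrac12\big(\nu^y\otimes\nu^y+\nu^{-y}\otimes\nu^{-y}\big)=\nu^0\otimes\nu^0+\epsilon\,\Delta\otimes\Delta .
\]
Its marginal on $B^2$ is $\sigma\otimes\sigma$. Each of the two blocks of $\nu^0$ has a real eigenbasis, with eigenvalues $\lambda_+>\lambda_->0$. In this basis $\Delta$ has zero diagonal, and
\[
\Delta_{+-}\tau_{-+}=\mathrm ic,\qquad\Delta_{-+}\tau_{+-}=-\mathrm ic
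\]
with $c$ real. We have $c\ne0$, because $\sigma$ does not commute with the block. Conjugation by $\mathsf Z$ exchanges the two blocks, so $c$ is the same for both. The divided-difference formula for the derivative of a matrix function gives
\[
\frac{\mathrm d}{\mathrm d\epsilon}\Tr\big[f(\rho_\epsilon)\,\tau\otimes\tau\big]\Big|_{\epsilon=0}
=8c^2\Big(f'(\lambda_+\lambda_-)-\frac{f(\lambda_+^2)-f(\lambda_-^2)}{\lambda_+^2-\lambda_-^2}\Big)
=\frac{8c^2}{(\lambda_+\lambda_-)^s}\Big(1-s-\frac{\sinh((1-s)b)}{\sinh b}\Big),
\]
where $b=\log(\lambda_+/\lambda_-)$. This is positive, since $\sinh$ is strictly convex on $[0,\infty)$. Corollary~\ref{coro:petz} with $n=2$ now gives the claim about $h_\alpha$.

Independent repetitions of this device, Theorem~\ref{theo:main}(i), and \eqref{eq:chernoff} give
\[
2\sE(R)\le\max_{0\le s\le1}\Big\{2sR-\log\Tr\big[\rho_\epsilon^{1-s}\,(\id\otimes\sigma^s)^{\otimes2}\big]\Big\}.
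\]
At $\epsilon=0$, the right side is $2\sE_{\mathrm{iid}}(R)$. For the stated rates, its maximizer is unique and lies in $(0,1)$. The expression in braces is smooth in $(s,\epsilon)$, and its derivative in $\epsilon$ is negative at that point. Hence the maximum is strictly smaller for small $\epsilon>0$.
\end{proof}

\section{Application: hypothesis testing against adversaries with quantum memory}\label{sec:testing}

Let $\cK_0$ and $\cK_1$ be non-empty compact convex sets of states on a finite-dimensional space $\cH$. Let $\Pi_j$ project onto the span of the supports of the states in $\cK_j$. A \emph{$\cK_j$-source} is defined like a device, except that its only output in each round is one copy of $\cH$. For $r\in\mathbb R$, consider the minimax error
\[
\mathrm{err}_n(r):=\min_{0\le\Theta\le\id}\Big\{\sup_{\rho_0}\Tr[\rho_0(\id-\Theta)]+\e^{-nr}\sup_{\rho_1}\Tr[\rho_1\Theta]\Big\},
\]
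where $\rho_j$ ranges over the outputs of $n$-round $\cK_j$-sources. The case $r=0$ defines the Chernoff exponent.

\begin{theo}[Adversarial and composite Chernoff exponents]\label{theo:testing}
Define
\[
\mathsf C(r):=-\inf_{F(0)=\Pi_1\Pi_0}\ \oint\log\min\Big\{\max_{\nu\in\cK_0}\Tr[\nu F^\dagger F],\ \e^{-r}\max_{\nu\in\cK_1}\Tr[\nu FF^\dagger]\Big\},
\]
with the infimum over discs in $\cB(\cH)$. Then $\mathrm{err}_n(r)\le2\,\e^{-n\mathsf C(r)}$ for every $n$, and
\[
\lim_{n\to\infty}-\frac1n\log\mathrm{err}_n(r)=\mathsf C(r).
\]
The limit is the same if $\rho_j$ ranges only over the i.i.d.~states $\nu^{\otimes n}$ with $\nu\in\cK_j$.
\end{theo}

\begin{proof}
By the minimax theorem, $\mathrm{err}_n(r)$ is the supremum of $\Tr[\rho_0\wedge\e^{-nr}\rho_1]$ over the convex hulls of the two sets of outputs. By Lemma~\ref{lemm:Q}, we may replace the testing error by $Q$, up to a factor $2$. The first bound of Lemma~\ref{lemm:accumulate} holds for sources, with the same proof, and it passes to convex hulls. So Lemma~\ref{lemm:disc} gives the upper bound.

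The convex hulls of the product states from $\cK_0$, and $\e^{-nr}$ times those from $\cK_1$, are tensor families with supports $\Pi_0$ and $\Pi_1$. Proposition~\ref{prop:tight} gives the matching lower bound. Finally, averaging both states over permutations does not decrease $Q$. By Theorem~\ref{theo:definetti}, replacing them by mixtures of i.i.d.~states then costs at most the factor $g^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have found the strong converse exponent of entropy accumulation under strongly $2$-universal hashing, for finite-dimensional outputs, a compact convex constraint on each round, and a closed convex acceptance set with non-empty interior. The proof uses no chain rule for entropies. It bounds the expectations of tensor powers round by round, and subharmonicity converts these bounds into the optimal exponent. The same expectations yield the de Finetti reduction.

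Several questions remain open. Our results concern the average over a hash family, and they do not determine the exponent of the best single hash function. For acceptance sets without interior, we prove optimality only in the limit of vanishing tolerance. We also do not know when the infimum in \eqref{eq:E} is attained, or whether it has a closed form in the example of Proposition~\ref{prop:example}.

\appendix
\section{Auxiliary Proofs}\label{sec:proofs}

\subsection{Proof of the comparison with the testing error}
\begin{proof}[Proof of Lemma~\ref{lemm:Q}]
An optimal test can be chosen to be a projection. Taking it as $Y$ in \eqref{eq:Q} gives the first inequality.

For the second, let $X+Y=\id$. By density, we may assume that $X$ is invertible. Put $W=YX^{-1}=X^{-1}Y$ and $\Theta=W(\id+W^\dagger W)^{-1}W^\dagger$. Then
\[
\Theta=Y(X^\dagger X+Y^\dagger Y)^{-1}Y^\dagger,\qquad\id-\Theta=(\id+WW^\dagger)^{-1}=X^\dagger(XX^\dagger+YY^\dagger)^{-1}X .
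\]
By the parallelogram identity, both $X^\dagger X+Y^\dagger Y$ and $XX^\dagger+YY^\dagger$ are at least $\id/2$. So $\Theta$ is a test with $\Theta\le2YY^\dagger$ and $\id-\Theta\le2X^\dagger X$.
\end{proof}

\subsection{Proof of the comparison with the hashing error}
\begin{proof}[Proof of Lemma~\ref{lemm:hash}]
Let $N=|\cZ|$, and let $\beta$ be the middle expression in the lemma.

The upper bound follows \cite{SGC22,RC26}. For $K,L\ge0$, the Barnum--Knill inequality in the form proved in \cite[Appendix A.1]{SGC22} is
\[
\Tr\big[K(K+L)^{-1/2}L(K+L)^{-1/2}\big]\le\Tr[K\wedge L].
\]
Put $J_z=\rho^h_z+\rho_B/N$, and use the tests $J_z^{-1/2}\rho^h_zJ_z^{-1/2}$, with inverses taken on the support. Summed over $z$, each of the two error terms equals
\[
\sum_x\Tr\Big[\rho_x\,J_{h(x)}^{-1/2}\,\frac{\rho_B}N\,J_{h(x)}^{-1/2}\Big]\le\sum_x\Tr[\rho_x\wedge L_x],\qquad L_x:=J_{h(x)}-\rho_x\ge\frac{\rho_B}N .
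\]
We have $\mathbb E_hL_x\le2\rho_B/N$. The testing error is concave and monotone, so $\beta\le2\Tr[\rho\wedge2\sigma]\le4\Tr[\rho\wedge\sigma]\le8Q(\rho\|\sigma)$.

The lower bound is a second-moment argument of the kind used in \cite{CGLQ26}. Let $\Theta_{h,z}$ be optimal tests, and let $z$ be uniform and independent of $h$. Put $\Theta=\mathbb E_{h,z}\Theta_{h,z}$ and $\Theta_x=\mathbb E_h\Theta_{h,h(x)}$. Then
\[
\beta=\sum_x\Tr[\rho_x(\id-\Theta_x)]+\Tr[\rho_B\Theta].
\]
The random variables $\xi_x=N\,1_{\{h(x)=z\}}-1$ are orthogonal, with $\mathbb E\,\xi_x^2=N-1$. Put $Y_x=\mathbb E[\xi_x\Theta_{h,z}]=\Theta_x-\Theta$. Bessel's inequality gives $\sum_xY_x^2\le N\,\mathbb E\,\Theta_{h,z}^2\le N\Theta$. Also, $X_x=\id-Y_x$ lies between $0$ and $2\cdot\id$, so $X_x^2\le2X_x$. Using these blocks in \eqref{eq:Q},
\[
Q(\rho\|\sigma)\le2\sum_x\Tr[\rho_x(\id-\Theta_x+\Theta)]+\Tr[\rho_B\Theta]\le3\beta.\qedhere
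\]
\end{proof}

\subsection{Proof of the threshold}
\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Suppose that some $\nu\in\cK$ has $\nu_T\in\Omega$ and $H(A|B)_\nu\ge R$. Then $H^\downarrow_\alpha(A|B)_\nu\ge R$ for all $\alpha\in(0,1)$. By \eqref{eq:chernoff} and \eqref{eq:oneshot}, the source $\nu^{\otimes n}$ has $1-\eEA\ge\e^{-o(n)}$ if every outcome is accepted. The test $\Omega_\eta$ rejects with exponentially small probability, and it lowers $\pacc(1-\eEA)$ by at most twice that probability. Theorem~\ref{theo:main}(i) gives $\sE_{\Omega_\eta}(R)\le0$, and \eqref{eq:eta} gives $\sE_\Omega(R)\le0$.

Suppose that there is no such $\nu$. By compactness, there is $\delta>0$ such that $H(A|B)_\nu\le R-2\delta$ for all $\nu\in\cK$ with $\nu_T\in\Omega_\delta$. Let $P_\lambda$ be the Schur--Weyl projection for a Young diagram $\lambda$ with $n$ boxes, and let $d_\lambda$ be the dimension of the corresponding representation of the symmetric group. We use the standard bounds \cite{KW01,CM06}
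\[
\Tr[P_\lambda\tau^{\otimes n}]\le\poly(n)\,\e^{-nD(\lambda/n\,\|\operatorname{spec}\tau)},\qquad\Tr P_\lambda\le\poly(n)\,\e^{nH(\lambda/n)},\qquad d_\lambda\ge\frac{\e^{nH(\lambda/n)}}{\poly(n)},
\]
which are uniform in $\lambda$ and in the state $\tau$. The projections $P^{AB}_\lambda$ and $\id\otimes P^B_{\lambda'}$ commute. Let $\Theta$ be the sum of their products over all pairs with $H(\lambda/n)-H(\lambda'/n)\le R-\delta$.

Let $\rho$ be a mixture of i.i.d.~states from $\cK$. Components with $\nu_T\notin\Omega_\delta$ are accepted with exponentially small probability. For the other components, $\Tr[\nu_{AB}^{\otimes n}(\id-\Theta)]$ is exponentially small, by the first bound, Pinsker's inequality, and uniform continuity of the entropy. Both estimates are uniform in $\nu$. So $\Tr[\rho^\Omega(\id-\Theta)]$ is exponentially small, uniformly in $\rho$.

The operator $\omega=\Tr_{A^n}\rho^\Omega$ is permutation invariant and has trace at most one. Hence $P^B_{\lambda'}\omega\le\id/d_{\lambda'}$, and the last two bounds give $\e^{-nR}\Tr[\Theta(\id\otimes\omega)]\le\poly(n)\,\e^{-n\delta}$. Lemma~\ref{lemm:Q} and \eqref{eq:oneshot} show that $\sS^{\mathrm{mix}}_n(R)$ decays exponentially. Corollary~\ref{coro:mixture} and Theorem~\ref{theo:main}(ii) give $\sE_\Omega(R)>0$.
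\end{proof}

\subsection{Proof of the formula for classical side information}
\begin{proof}[Proof of Proposition~\ref{prop:classical}]
Let $\sE_{\mathrm{cl}}$ denote the minimum in the statement, and let $\rho$ be a mixture of i.i.d.~states from $\cK$. Up to a factor $2$, $Q^R(\rho^\Omega)$ equals
\begin{equation}\label{eq:classical}
\sum_{a^n,b^n}\min\big\{\rho^\Omega(a^n,b^n),\ \e^{-nR}\rho^\Omega(b^n)\big\}.
\end{equation}
Both arguments of the minimum are constant on type classes. Fix a type $p_{AB}$ and apply the method of types. The first argument sums over its class to at most
\[
\poly(n)\max\e^{-nD(p_{TAB}\|\nu)},
\]
where the maximum is over $\nu\in\cK$ and extensions $p_{TAB}$ with $p_T\in\Omega$. The second sums to at most
\[
\poly(n)\max\e^{-n(D(p'_{TB}\|\nu'_{TB})+R-H(A|B)_p)},
\]
where the maximum is over $\nu'\in\cK$ and $p'_{TB}$ with $p'_B=p_B$ and $p'_T\in\Omega$. So \eqref{eq:classical} is at most $\poly(n)\,\e^{-n\sE_{\mathrm{cl}}}$. Corollary~\ref{coro:mixture} and Theorem~\ref{theo:main}(ii) give $\sE_\Omega(R)\ge\sE_{\mathrm{cl}}$.

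Conversely, take a minimizer $(\nu,\nu',p,p')$ with a finite value. Approximate $p$ and $p'$ by types with equal $B$-marginals and without enlarging their supports. This is done by first choosing the type of $B$ and then the conditional types. For any $\eta>0$, their $T$-marginals eventually lie in $\Omega_\eta$. Let $\rho=\frac12(\nu^{\otimes n}+\nu'^{\otimes n})$, and use the test $\Omega_\eta$. The type class approximating $p_{AB}$ contributes at least $\e^{-n\sE_{\mathrm{cl}}-o(n)}$ to \eqref{eq:classical}. Theorem~\ref{theo:main}(i) gives $\sE_{\Omega_\eta}(R)\le\sE_{\mathrm{cl}}$, and \eqref{eq:eta} completes the proof.
\end{proof}

\end{document}
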